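\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\LBT}{\mathcal{L}_{BT}}

\title{On the Vanishing Representation Efficiency of Barlow Twins:\\ A Sharp Collapse Law at the Global Minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

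\begin{document}

\maketitle

\begin{abstract}
Barlow Twins is designed to spread a representation over all $d$ of its coordinates. Zhang \cite{zhang} argued that it does so optimally when the encoder is Lipschitz and augmentation acts as Gaussian noise: at the global minimum of the loss, the ratio $\eta$ of effective to ambient dimension should be $1$. That argument takes the minimum to be zero, which the noise makes impossible. We study the true minimizers in the same model and find that they collapse. For every data distribution on a bounded $n$-dimensional space, their covariance has effective dimension $O(\kappa)$ at large width, where $\kappa=(\lambda L\sqrt d/\sigma)^{n/(n+1)}$. Here $\lambda$ is the redundancy weight, $L$ the Lipschitz constant and $\sigma$ the noise level. Thus $\eta=O(d^{-(n+2)/(2n+2)})$, and an example shows that this order is best possible. For uniform data on any closed manifold, we obtain the exact asymptotics of the optimal loss and of the spectrum of the average Fisher information matrix. We also show that the minimizers need not become isotropic when the noise tends to zero.
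\end{abstract}

\section{Introduction}

Self-supervised learning trains an encoder to give similar outputs on two views of the same input. Barlow Twins \cite{zbontar} does this by pushing the cross-correlation matrix $C$ of the two outputs towards the identity. Its off-diagonal penalty is meant to prevent \emph{dimensional collapse} \cite{hua}, in which a few directions carry almost all of the representation. Existing theory relates the method to canonical correlation analysis and kernel PCA \cite{balestriero,chapman,simon}, and shows that zero loss maximizes a matrix entropy \cite{tan}. Redundancy in the learned features has been attributed to the bias of gradient descent under a weak penalty \cite{agrawal}.

Zhang \cite{zhang} measures collapse by the \emph{representation efficiency} $\eta$, the fraction of the $d$ dimensions needed to hold most of an information spectrum. Assuming a Lipschitz encoder and additive Gaussian augmentation noise, that paper concludes that $\eta=1$ at the global minimum, which it identifies with $C=I$. But the noise makes every diagonal entry of $C$ smaller than $1$, so the efficiency of the actual minimizers is left open. It is known that noise can favor redundant linear codes \cite{atick}, and that smooth codes of $n$-dimensional inputs have rapidly decaying spectra \cite{stringer}. Neither fact settles the question. In particular, smoothness alone puts no limit on $\eta$, because an encoder with a flat spectrum can be scaled down to meet any Lipschitz bound.

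We determine how much efficiency this model allows. The answer is governed by
\begin{equation}\label{eq:kappa}
\Lambda=\frac{\lambda L\sqrt d}{\sigma},\qquad \kappa=\Lambda^{n/(n+1)},
\end{equation}
where $n$ is the dimension of the data space. We prove three results.
\begin{enumerate}
\item For uniform data on a closed manifold, the normalized correlation and Fisher matrices of a minimizer agree asymptotically. Their effective dimension is an explicit constant times $\kappa$ (Theorem~\ref{thm:manifold}).
\item On the torus, letting the noise vanish gives $C\to I$, but the spectra of the minimizers converge to power laws and are not flat (Proposition~\ref{prop:zero}).
\item For \emph{every} data distribution, an encoder that achieves a fixed fraction of the best loss reduction has covariance of effective dimension $O(\kappa)$. For some distributions, all minimizers attain this order (Theorem~\ref{thm:main}).
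\end{enumerate}
With $\lambda,L,\sigma$ fixed, an optimal encoder therefore uses $o(\sqrt d)$ of its $d$ dimensions, whatever the value of $n$. To our knowledge, these are the first sharp rates of collapse for the global minimizers of the normalized Barlow Twins loss over nonlinear encoders.

\section{Theoretical Framework}

\subsection{Lipschitz Encoders and Noisy Views}

Let $\X$ be a compact metric space, and let the data $x$ have law $\mu$ on $\X$. We use the model of \cite{zhang}.

\begin{assumption}[Encoder and Augmentation]\label{as:model}
An encoder is an $L$-Lipschitz map $f:\X\to\R^d$. The two views are $z^A=f(x)$ and $z^B=z^A+\zeta$, where $\zeta\sim\mathcal N(0,\sigma^2I)$ is independent of $x$ and $\sigma>0$.
\end{assumption}

This assumption is in force throughout. Let $\Hs$ be the space of mean-zero functions in $L^2(\mu)$. For each coordinate put
\[
v_j=\Var f_j,\qquad u_j=\frac{f_j-\E f_j}{\sqrt{v_j}}\in\Hs,\qquad s_j=\sqrt{\frac{v_j}{v_j+\sigma^2}},
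\]
with $u_j=0$ if $v_j=0$. We write $\Sigma=\Cov f(x)$ for the covariance matrix and $R_{ij}=\langle u_i,u_j\rangle$ for the correlation matrix. The trace and Hilbert--Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$.

\subsection{Representation Efficiency}

\begin{definition}[Effective Dimension and Efficiency \cite{zhang}]
Let $G\neq0$ be a positive semidefinite $d\times d$ matrix and let $\epsilon\in(0,1)$. Then $\deff(G;\epsilon)$ is the least $k$ such that the $k$ largest eigenvalues of $G$ sum to at least $(1-\epsilon)\tr G$. The efficiency is $\eta(G;\epsilon)=\deff(G;\epsilon)/d$.
\end{definition}

A flat spectrum has the largest possible efficiency, $\lceil(1-\epsilon)d\rceil/d$.

The choice of $G$ needs care. In \cite{zhang}, a representation $z$ indexes the distribution $\mathcal N(z,\sigma_0^2I)$, and $G$ is first defined as the average Fisher information about $z$. This equals $\sigma_0^{-2}I$ for every encoder, including a constant one, so it cannot detect collapse. From Proposition~9 onwards, that paper works with a spectrum computed from $\Sigma$. We accordingly state our main theorem for $\Sigma$. On a manifold we also treat $R$ and the following matrix.

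\begin{definition}[Average Fisher Matrix of the Encoder]
If $\X$ is a Riemannian manifold, $\mu$ has a density, and $J_f(x)$ is the differential of $f$, we set
\[
F=\sigma_0^{-2}\,\E\big[J_f(x)J_f(x)^\top\big].
\]
\end{definition}

The Fisher information about $x$ in a sample from $\mathcal N(f(x),\sigma_0^2I)$ is $\sigma_0^{-2}J_f^\top J_f$. The matrix $\sigma_0^{-2}J_fJ_f^\top$ has the same nonzero eigenvalues and acts on the representation space. Thus $F$ records which directions of that space carry information about the data.

\section{Analysis of Barlow Twins}

\subsection{The Objective under Noise}

As in \cite{zbontar}, each coordinate of each view is standardized. The population cross-correlation matrix is then $C_{ij}=R_{ij}s_j$, and the loss is
\begin{equation}\label{eq:loss}
\LBT(f)=\sum_i(1-C_{ii})^2+\lambda\sum_{i\ne j}C_{ij}^2 .
\end{equation}
We assume $0<\lambda<1$; the value used in \cite{zbontar} is $0.005$. A constant encoder has loss $d$, so we define the \emph{gain}
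\[
\Gamma(f)=d-\LBT(f),\qquad \Gamma^*=\sup_f\Gamma(f).
\]

\begin{lemma}[Gain of an Encoder]\label{lem:gain}
The loss has a global minimizer. Let $M=\sum_js_j\,u_j\otimes u_j$, a positive semidefinite operator on $\Hs$. Every encoder satisfies
\begin{align}
\Gamma(f)&=2\sum_js_j-(1-\lambda)\sum_js_j^2-\lambda\sum_{i,j}R_{ij}^2s_j^2,\label{eq:gain}\\
\Gamma(f)&\le 2\tr M-(1-\lambda)\sum_js_j^2-\lambda\tr M^2,\label{eq:gainM}\\
\Gamma(f)&\le 2\sqrt{d\tr\Sigma}\,/\sigma.\label{eq:gainV}
\end{align}
\end{lemma}

\begin{proof}
The centered encoders form a compact set for uniform convergence, by the Arzel\`a--Ascoli theorem. Each $C_{jj}=s_j$ is continuous on this set. Each $C_{ij}^2$ is continuous where $v_i>0$ and is zero elsewhere, so it is lower semicontinuous. Hence a minimizer exists.

Expanding \eqref{eq:loss} gives \eqref{eq:gain}. Next, $\tr M=\sum_js_j$, and $2s_is_j\le s_i^2+s_j^2$ gives
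\[
\tr M^2=\sum_{i,j}R_{ij}^2s_is_j\le\sum_{i,j}R_{ij}^2s_j^2 .
\]
This proves \eqref{eq:gainM}. Finally, $\Gamma(f)\le2\sum_js_j\le2\sum_j\sqrt{v_j}/\sigma$, and Cauchy--Schwarz gives \eqref{eq:gainV}.
\end{proof}

Formula \eqref{eq:gain} shows the conflict that drives our results. The first term rewards variance. The last term rewards many distinct features, and a Lipschitz encoder can produce many features only by giving them little variance.

\subsection{Linking the Loss to the Fisher Spectrum}

We first solve the minimization problem asymptotically for smooth data.

\begin{assumption}[Manifold Data and Wide Embeddings]\label{as:manifold}
$\X$ is a fixed closed connected smooth Riemannian manifold of dimension $n\ge1$, and $\mu$ is its normalized volume. The weight $\lambda$ is fixed and $d\to\infty$. The parameters $L,\sigma$ may depend on $d$, provided that $\kappa\to\infty$ and $\kappa/d\to0$.
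\end{assumption}

Fixed $L$ and $\sigma$ satisfy these conditions. Let $D=\sqrt{-\Delta}$ on $\Hs$, with eigenvalues $0<\xi_1\le\xi_2\le\cdots$ and orthonormal eigenfunctions $e_k$. Put $c_\X=\omega_n\operatorname{vol}(\X)/(2\pi)^n$, where $\omega_n$ is the volume of the unit ball in $\R^n$. We use Weyl's law and its local form for derivatives (\cite[Theorem~1.1]{xu}; see also \cite[Proposition~9]{potash}). As $\rho\to\infty$,
\begin{equation}\label{eq:weyl}
\#\{k:\xi_k\le\rho\}\sim c_\X\rho^n,\qquad
\sum_{\xi_k\le\rho}(\partial_\tau e_k)^2\sim\frac{c_\X\rho^{n+2}}{n+2},
\end{equation}
the latter uniformly over all unit tangent vectors $\tau$. On a circle both statements are elementary.

Set $b=L\sqrt{nd}/\sigma=\sqrt n\Lambda/\lambda$, and define $r>\xi_1$ and weights $m_k$ by
\begin{equation}\label{eq:filter}
m_k=\frac1\lambda\Big(1-\frac{\xi_k}{r}\Big)_+,\qquad \sum_k\xi_km_k=b .
\end{equation}
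The sum increases continuously from $0$ to $\infty$ with $r$, so $r$ is well defined, and $r\to\infty$. These weights have the form of Pinsker's filter \cite{pinsker}. Put
\[
M_r=\sum_km_k\,e_k\otimes e_k,\qquad \theta_k=\frac{\xi_km_k}{b},\qquad \Gamma_0=\sum_k(2m_k-\lambda m_k^2),
\]
so that $\sum_k\theta_k=1$. By \eqref{eq:weyl}, the points $\xi_k/r$ in $[0,1]$ number $(1+o(1))c_\X r^n$ and have limiting density $nt^{n-1}$. Integrating $t(1-t)$ and $1-t^2$ against this density gives
\begin{equation}\label{eq:asym}
\lambda b\sim\frac{n\,c_\X r^{n+1}}{(n+1)(n+2)},\qquad \Gamma_0\sim\frac{2c_\X r^n}{\lambda(n+2)} .
\end{equation}
Solving the first relation for $r$, we get
\begin{equation}\label{eq:N}
c_\X r^n\sim N:=c_\X^{1/(n+1)}\Big(\frac{(n+1)(n+2)}{\sqrt n}\Big)^{n/(n+1)}\kappa .
\end{equation}
In particular $b\asymp rN$, $N\to\infty$ and $N/d\to0$.

\begin{lemma}[Upper Bound with Remainder]\label{lem:upper}
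Every encoder satisfies $\tr(DM)\le b$ and
\[
\Gamma(f)\le\Gamma_0-\lambda\|M-M_r\|_2^2-\frac2r\big(b-\tr(DM)\big).
\]
\end{lemma}

\begin{proof}
Lipschitz functions lie in the domain of $D$. Since $J_f$ has $n$ columns and operator norm at most $L$,
\begin{equation}\label{eq:energy}
\sum_jv_j\|Du_j\|^2=\E\|J_f\|_2^2\le nL^2 .
\end{equation}
Using $s_j\le\sqrt{v_j}/\sigma$ and Cauchy--Schwarz, we get $\tr(DM)=\sum_js_j\langle u_j,Du_j\rangle\le b$.

Next, $I-D/r\preceq\lambda M_r$, so $\tr M\le\lambda\tr(MM_r)+\tr(DM)/r$. By \eqref{eq:gainM},
\[
\Gamma(f)\le2\tr M-\lambda\tr M^2\le\lambda\tr M_r^2-\lambda\|M-M_r\|_2^2+\frac2r\tr(DM).
\]
Whenever $m_k>0$ we have $\xi_k/r=1-\lambda m_k$. Hence $\lambda\tr M_r^2+2b/r=\Gamma_0$, which finishes the proof.
\end{proof}

The bound is attained asymptotically by an encoder that repeats a small set of features many times.

\begin{lemma}[A Nearly Optimal Encoder]\label{lem:construction}
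Under Assumption~\ref{as:manifold}, $\Gamma^*\ge(1-o(1))\Gamma_0$.
\end{lemma}

\begin{proof}
Fix $\gamma\in(0,1)$. Let $q_k=\lfloor d\theta_k\rfloor$ and $\beta_k=b/(d\xi_k)$. Give $f$ exactly $q_k$ coordinates equal to $\gamma\sigma\beta_ke_k$ for each $k$, and set the rest to zero. This is possible because $\sum_kq_k\le d$. For every unit tangent vector $\tau$,
\begin{align*}
|\partial_\tau f|^2&\le\gamma^2nL^2\sum_k\frac{\theta_k}{\xi_k^2}(\partial_\tau e_k)^2
=\frac{\gamma^2nL^2}{\lambda b}\sum_k\Big(\frac1{\xi_k}-\frac1r\Big)_+(\partial_\tau e_k)^2\\
&=\frac{\gamma^2nL^2}{\lambda b}\int_0^r\sum_{\xi_k\le\rho}(\partial_\tau e_k)^2\,\frac{d\rho}{\rho^2}
=(1+o(1))\gamma^2L^2,
\end{align*}
uniformly in $\tau$, by \eqref{eq:weyl} and \eqref{eq:asym}. So $f$ is $L$-Lipschitz for large $d$.

The copies of $e_k$ share the value $s_{(k)}=\gamma\beta_k/\sqrt{1+\gamma^2\beta_k^2}$, and \eqref{eq:gain} becomes
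\[
\Gamma(f)=\sum_{\xi_k<r}\Big(2q_ks_{(k)}-(1-\lambda)q_ks_{(k)}^2-\lambda q_k^2s_{(k)}^2\Big).
\]
The summands are uniformly bounded, since $q_ks_{(k)}\le d\theta_k\beta_k=m_k\le1/\lambda$. Fix $\delta>0$. Uniformly for $\xi_k/r\in[\delta,1-\delta]$, we have $d\theta_k\asymp d/N\to\infty$ and $\beta_k\asymp N/d\to0$. For these indices $s_{(k)}=o(1)$ and $q_ks_{(k)}=\gamma m_k+o(1)$. The other indices number $O(\delta N)+o(N)$. As $\delta$ is arbitrary,
\[
\Gamma(f)=\sum_k(2\gamma m_k-\lambda\gamma^2m_k^2)+o(N)\ge\gamma\Gamma_0-o(N).
\]
Since $\Gamma_0\asymp N$ and $\gamma<1$ is arbitrary, the lemma follows.
\end{proof}

The remainder terms in Lemma~\ref{lem:upper} now determine the spectrum of every minimizer.

\begin{theorem}[Spectrum at the Global Minimum]\label{thm:manifold}
Under Assumption~\ref{as:manifold}, with $N$ as in \eqref{eq:N},
\[
\min_f\LBT(f)=d-(1+o(1))\frac{2N}{\lambda(n+2)} .
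\]
Take any sequence of global minimizers, or more generally of encoders with $\Gamma(f)\sim\Gamma^*$. Fix $\epsilon\in(0,1)$, and let $h\in(0,\frac12)$ solve
\[
(n+1)(n+2)\int_{1/2-h}^{1/2+h}t^n(1-t)\,dt=1-\epsilon .
\]
Then the following hold.
\begin{enumerate}
\item[(a)] $\|R/d-F/\tr F\|_1\to0$. The ordered eigenvalues of either matrix, padded with zeros, are within $o(1)$ in $\ell^1$ of the decreasing rearrangement of $(\theta_k)$.
\item[(b)] $\deff(F;\epsilon)\sim\deff(R;\epsilon)\sim\big[(\tfrac12+h)^n-(\tfrac12-h)^n\big]N$.
\item[(c)] $\deff(\Sigma;\epsilon)\le(1+o(1))N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:upper} and~\ref{lem:construction} give $\Gamma^*\sim\Gamma_0$, which is the formula for the loss. Since $b\asymp rN$, Lemma~\ref{lem:upper} also gives
\begin{equation}\label{eq:stable}
\|M-M_r\|_2^2=o(N),\qquad \tr(DM)/b\to1 .
\end{equation}

(a) Let $U,W,W':\R^d\to\Hs$ be the operators whose $j$th columns are, respectively,
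\[
\frac{u_j}{\sqrt d},\qquad \frac{\sqrt{v_j}\,Du_j}{L\sqrt n},\qquad \frac{\sigma s_j\,Du_j}{L\sqrt n}.
\]
All three have Hilbert--Schmidt norm at most $1$, by \eqref{eq:energy}. Since $\sqrt{v_j}\ge\sigma s_j$ and $D\succeq0$,
\[
\langle W,U\rangle\ge\langle W',U\rangle=\tr(DM)/b\to1 .
\]
Thus $\|W-U\|_2\to0$, $\|W'-U\|_2\to0$, and all three norms tend to $1$. We have $U^*U=R/d$ and $W^*W=\sigma_0^2F/(nL^2)$. The inequality $\|ST\|_1\le\|S\|_2\|T\|_2$ now gives the first claim.

Let $P$ be the projection onto the $e_k$ with $\xi_k<r$, so that $\rank P\sim N$. Let $\Theta=DM_r/b$, whose eigenvalues are the $\theta_k$. Since $W'U^*=DM/b$, \eqref{eq:stable} gives
\[
\|PW'U^*P-\Theta\|_1=\frac{\|DP(M-M_r)P\|_1}{b}\le\frac{r\sqrt{\rank P}}{b}\,\|M-M_r\|_2\to0 .
\]
Hence $\|PUU^*P-\Theta\|_1\to0$. Taking traces yields $\|PU\|_2\to1$, so $\|U-PU\|_2\to0$ and $\|UU^*-\Theta\|_1\to0$. The operators $UU^*$ and $U^*U$ have the same nonzero eigenvalues. The second claim follows from Lidskii's inequality, which bounds the $\ell^1$ distance between ordered spectra by the trace distance.

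(b) Put $t_k=\xi_k/r$. By \eqref{eq:asym} and \eqref{eq:N}, uniformly in $k$,
\[
\theta_k=(1+o(1))\frac{(n+1)(n+2)}{nN}\,t_k(1-t_k)_+ .
\]
For $h'\in(0,\frac12)$, the indices with $|t_k-\frac12|\le h'$ carry the largest $\theta_k$. Their number is asymptotic to $[(\frac12+h')^n-(\frac12-h')^n]N$, and the sum of their $\theta_k$ tends to $(n+1)(n+2)\int_{1/2-h'}^{1/2+h'}t^n(1-t)\,dt$. This integral is strictly increasing in $h'$. Apply (a) with $h'$ on either side of $h$, and let $h'\to h$.

(c) Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\Sigma$. We have shown that $\|W-PW\|_2\to0$ and $\|PW\|_2\to1$. By the Eckart--Young theorem,
\[
\sum_{i>\rank P}\nu_i\le\sum_jv_j\|u_j-Pu_j\|^2\le\frac{nL^2}{r^2}\|W-PW\|_2^2 .
\]
On the other hand, $\tr\Sigma\ge\sum_jv_j\|Pu_j\|^2\ge nL^2r^{-2}\|PW\|_2^2$. The ratio of the tail to the trace therefore tends to $0$.
\end{proof}

For example, on the circle of radius $1$ we have $N=\sqrt{12\lambda L/\sigma}\;d^{1/4}$. Part (a) supplies a link between correlation and Fisher information of the kind sought in \cite[Theorem~11]{zhang}. The common spectrum, however, is concentrated on a vanishing fraction of the dimensions.

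\subsection{The Limit of Vanishing Noise}

One might hope to recover isotropy by letting $\sigma\to0$ at fixed width, so that $C$ does approach $I$. This also fails.

\begin{proposition}[Anisotropy without Noise]\label{prop:zero}
Let $\mu$ be uniform on $\X=\R^n/\mathbb Z^n$. Fix $L$, $\lambda$ and a width $d$ with $\xi_d<\xi_{d+1}$, and put
\[
\nu_k^\circ=\frac{nL^2\,\xi_k^{-2/3}}{\sum_{i\le d}\xi_i^{4/3}},\qquad 1\le k\le d .
\]
As $\sigma\to0$, any global minimizers satisfy $C\to I$. The spectrum of $\Sigma$ tends to $(\nu_k^\circ)$, and that of $\sigma_0^2F$ tends to $(\nu_k^\circ\xi_k^2)$. As $d\to\infty$, the efficiencies of these two limiting spectra tend to
\[
(1-\epsilon)^{3n/(3n-2)}\qquad\text{and}\qquad 1-\epsilon^{3n/(3n+4)},
\]
respectively. Both are smaller than the value $1-\epsilon$ of a flat spectrum.
\end{proposition}

\begin{proof}
Let $f^\circ=(\sqrt{\nu_k^\circ}\,e_k)_{k\le d}$. Summed over a whole eigenspace, $\nabla e_k\nabla e_k^\top$ is invariant under translations and signed permutations of the coordinates. It is therefore a constant multiple of the identity. Since $\sum_k\nu_k^\circ\xi_k^2=nL^2$, we get $J_{f^\circ}^\top J_{f^\circ}=L^2I$. So $f^\circ$ is an encoder, and its loss is $(\frac14+o(1))\sigma^4\sum_k(\nu_k^\circ)^{-2}$.

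Minimizers thus have loss $O(\sigma^4)$. It follows that $C\to I$, that $R\to I$, and that the $v_j$ stay bounded away from $0$. Let $f$ be a uniform limit of centered minimizers along a subsequence, with coordinates ordered so that $v_1\ge\dots\ge v_d$. Its $u_j$ are orthonormal, and comparison with $f^\circ$ gives $\sum_jv_j^{-2}\le\sum_j(\nu_j^\circ)^{-2}$. With $v_{d+1}=0$, \eqref{eq:energy} and Ky Fan's principle give
\begin{equation}\label{eq:kyfan}
nL^2\ge\sum_{k\le d}(v_k-v_{k+1})\sum_{j\le k}\|Du_j\|^2\ge\sum_{j\le d}v_j\xi_j^2 .
\end{equation}
By Lagrange multipliers, $\nu^\circ$ is the unique minimizer of the strictly convex function $\sum_jv_j^{-2}$ subject to $\sum_jv_j\xi_j^2\le nL^2$. Hence $v=\nu^\circ$, and equality holds throughout \eqref{eq:kyfan}.

Whenever $\xi_k<\xi_{k+1}$ we have $v_k>v_{k+1}$, so equality forces $u_1,\dots,u_k$ to span the same space as $e_1,\dots,e_k$. Therefore $Du_j=\xi_ju_j$ for all $j$, and the limit has $\sigma_0^2F=\diag(\nu_j^\circ\xi_j^2)$. The Jacobians of the minimizers converge weakly in $L^2$. Their squared norms are at most $nL^2$, which is the squared norm of the limit. So they converge strongly, and $F$ converges. The limiting spectra do not depend on the subsequence.

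By Weyl's law, the two spectra are asymptotically proportional to $k^{-2/(3n)}$ and $k^{4/(3n)}$. In the first, the largest $yd$ eigenvalues hold a limiting fraction $y^{1-2/(3n)}$ of the trace. In the second, the smallest $yd$ hold a limiting fraction $y^{1+4/(3n)}$. The stated efficiencies follow.
\end{proof}

\subsection{The Best Possible Efficiency of Barlow Twins}

We now drop all regularity of the data distribution and assume only that the data space has finite dimension. Balls are closed.

\begin{assumption}[Data Space of Dimension $n$]\label{as:dim}
$\X$ has diameter at most $1$. There are $A\ge1$ and $n>0$ such that, for all $\rho>0$ and $\delta\in(0,1]$, every ball of radius $\rho$ is covered by at most $A\delta^{-n}$ balls of radius $\delta\rho$.
\end{assumption}

After rescaling, this covers all compact subsets of $\R^n$ and all compact $n$-manifolds. The law $\mu$ may be singular or have atoms. In this subsection, $\lesssim$ hides constants that depend only on $A$ and $n$.

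By \eqref{eq:gainV}, an encoder with large gain has large variance. The difficulty is that $\Gamma^*$ may be small for an irregular $\mu$. We show that in this case $\mu$ is well approximated by few points.

\begin{lemma}[Gain from Repeated Features]\label{lem:repeat}
Let $1\le m\le\lambda d$, and let $g:\X\to\R^m$ be $1$-Lipschitz. Suppose that $\Var g_i\ge m/(2\Lambda^2)$ for all $i$, and that the squared entries of the correlation matrix of $g$ sum to at most $2m$. Then $\Gamma^*\ge m/(9\lambda)$.
\end{lemma}

\begin{proof}
Put $q=\lfloor d/m\rfloor\ge d/(2m)$ and $\beta=m/(3\lambda d)\le\frac13$. Let $f$ consist of $q$ copies of each function $\sigma\beta g_i/\sqrt{\Var g_i}$, padded with zeros. Its squared Lipschitz constant is at most $2q\sigma^2\beta^2\Lambda^2/m\le2L^2/9$. All its nonzero coordinates have $s_j=s\in[\beta/\sqrt2,\beta]$, and $\lambda qs\le\frac13$. By \eqref{eq:gain},
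\[
\Gamma(f)\ge qms\,(2-s-2\lambda qs)\ge qms\ge\frac{d\beta}{2\sqrt2}\ge\frac m{9\lambda}.\qedhere
\]
\end{proof}

The next proof uses the adaptive partitions of Birman and Solomyak \cite{birman}. Counts of heavy cubes or balls are also used in \cite{kessebohmer,ballcounts} to compute quantization dimensions. Here the count is controlled by the Barlow Twins loss.

\begin{lemma}[Small Gain Implies Good Quantization]\label{lem:quant}
Under Assumption~\ref{as:dim}, let $m$ be an integer with $9\lambda\Gamma^*<m\le\min\{\kappa,\lambda d\}$, and put $\ell=1+\log(\kappa/m)$. For every $\delta\in(0,1]$ there is a finite set $Y\subset\X$ with
\[
|Y|\lesssim\delta^{-n}m\ell,\qquad \E\dist(x,Y)^2\lesssim\delta^2\ell\,\frac{m^2}{\Lambda^2}.
\]
\end{lemma}

\begin{proof}
Let $t=m/\Lambda^2$. Since $1\le m\le\kappa\le\Lambda$, we have $t\le1$. Call $B(y,\rho)$ \emph{heavy} if $\rho^2\mu(B(y,\rho))\ge t$.

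\emph{Step 1: there are no $m+1$ heavy balls of a common radius $\rho$ whose centers $y_i$ are more than $4\rho$ apart.}
Suppose there were, and let $g_i=(2\rho-\dist(\cdot,y_i))_+$. These functions have disjoint supports, and $\E g_i^2\ge t$. If $g_i(x)>0$ and $g_j(x')>0$ with $i\ne j$, then $\dist(x,x')\ge g_i(x)+g_j(x')$. So the vector-valued map $(g_i)_i$ is $1$-Lipschitz.

Let $p_i=\mu(g_i>0)$, and discard an index with the largest $p_i$. The remaining $m$ indices have $p_i\le\frac12$. By Cauchy--Schwarz, $(\E g_i)^2\le p_i\E g_i^2$, and so $\Var g_i\ge\frac12\E g_i^2\ge t/2$. For $i\ne j$ we have $\Cov(g_i,g_j)=-\E g_i\E g_j$, so the squared correlation is at most $4p_ip_j$. The squared entries of the correlation matrix therefore sum to at most $m+\sum_i4p_i(1-p_i)\le2m$. Lemma~\ref{lem:repeat} gives $\Gamma^*\ge m/(9\lambda)$, a contradiction.

\emph{Step 2: $\X$ is covered by $\lesssim m\ell$ balls that are not heavy.}
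Let $\rho_j=2^{-j}$. Every $B(y,\rho_0)=\X$ is heavy, and no ball of radius less than $\sqrt t$ is heavy. Let $\X_j$ be the set of $y$ for which $j$ is the largest index with $B(y,\rho_j)$ heavy. Choose a maximal set $Y_j\subset\X_j$ of points more than $\rho_{j+1}$ apart. The balls $B(y,\rho_{j+1})$, for $j\ge0$ and $y\in Y_j$, cover $\X$ and are not heavy.

We bound $|Y_j|$ in three ways. First, Assumption~\ref{as:dim} gives $|Y_j|\lesssim2^{jn}$. It also shows that a ball of radius $4\rho_j$ contains at most $16^nA$ points of $Y_j$. Second, we can therefore select greedily at least $|Y_j|/(16^nA)$ of these points that are more than $4\rho_j$ apart, and Step~1 gives $|Y_j|\lesssim m$. Third, the heavy balls $B(y,\rho_j)$ with $y\in Y_j$ overlap at most $16^nA$ times and each has mass at least $4^jt$. Together,
\[
|Y_j|\lesssim\min\{2^{jn},\ m,\ 4^{-j}/t\}.
\]
The indices with $2^{jn}\le m$ or $4^{-j}/t\le m$ contribute two geometric series, with total $\lesssim m$. The other indices satisfy $m^{1/n}<2^j<\Lambda/m$, so there are at most $1+(1+1/n)\log_2(\kappa/m)\lesssim\ell$ of them. Hence $\sum_j|Y_j|\lesssim m\ell$.

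\emph{Step 3: refinement.}
Cover each ball $B(y,\rho)$ from Step~2 by at most $A\delta^{-n}$ balls of radius $\delta\rho$, and let $Y$ be the set of all their centers. The ball $B(y,\rho)$ contributes at most $\delta^2\rho^2\mu(B(y,\rho))<\delta^2t$ to $\E\dist(x,Y)^2$. Summing over the $\lesssim m\ell$ balls proves both bounds.
\end{proof}

We can now state the main result. Let $v_\mu$ be the largest variance of a $1$-Lipschitz real function on $\X$. It is positive unless $\mu$ is a point mass.

\begin{theorem}[Sharp Collapse Law]\label{thm:main}
Let $\Lambda,\kappa$ be as in \eqref{eq:kappa}, suppose that $\kappa\le\lambda d$, and let $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:dim}, let $\mu$ be any distribution with $\Lambda^2v_\mu\ge1$. For $\alpha\in(0,1]$, every encoder with $\Gamma(f)\ge\alpha\Gamma^*$ satisfies
\[
\deff(\Sigma;\epsilon)\le K(\alpha^2\epsilon)^{-n/2}\,\kappa ,
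\]
where $K$ depends only on $A$ and $n$.
\item[(b)] Let $n$ be a positive integer and $\X=[0,n^{-1/2}]^n$. There are $c,\kappa_0>0$, depending only on $n$, such that whenever $\kappa\ge\kappa_0$ there is a distribution with $\Lambda^2v_\mu\ge1$ for which every global minimizer satisfies
\[
\deff(\Sigma;\epsilon)\ge c\,(1-\epsilon)\,\kappa .
\]
\end{enumerate}
In particular, fix $\lambda,L,\sigma,\epsilon$ and any $\mu$ that is not a point mass. Under Assumption~\ref{as:dim}, all global minimizers have
\[
\eta(\Sigma;\epsilon)=O\big(d^{-(n+2)/(2n+2)}\big)\qquad\text{as }d\to\infty .
\]
\end{theorem}

\begin{proof}
(a) Since $v_\mu\le1$, we have $\Lambda\ge1$ and so $1\le\kappa\le\lambda d$. Apply Lemma~\ref{lem:repeat} to a single function of variance $v_\mu$. This gives $9\lambda\Gamma^*\ge1$, so the integer $m=\lfloor9\lambda\Gamma^*\rfloor+1$ satisfies $9\lambda\Gamma^*<m\le18\lambda\Gamma^*$. By \eqref{eq:gainV},
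\begin{equation}\label{eq:trace}
\tr\Sigma\ge\frac{\sigma^2(\alpha\Gamma^*)^2}{4d}\ge\Big(\frac{\alpha Lm}{36\Lambda}\Big)^2 .
\end{equation}
Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\Sigma$. For a finite set $Y\subset\X$, the affine span of $f(Y)$ has dimension less than $|Y|$, and $f(x)$ lies within $L\dist(x,Y)$ of it. By the optimality of principal components,
\begin{equation}\label{eq:tail}
\sum_{i>|Y|}\nu_i\le L^2\,\E\dist(x,Y)^2 .
\end{equation}
Put $\gamma=\alpha\sqrt\epsilon/36$. By \eqref{eq:trace} and \eqref{eq:tail}, we have $\deff(\Sigma;\epsilon)\le|Y|$ as soon as
\begin{equation}\label{eq:goal}
\E\dist(x,Y)^2\le(\gamma m/\Lambda)^2 .
\end{equation}
If $m>\kappa$, cover $\X$ by at most $A\gamma^{-n}\kappa$ balls of radius $\gamma\kappa^{-1/n}=\gamma\kappa/\Lambda$. Their centers satisfy \eqref{eq:goal}. If $m\le\kappa$, apply Lemma~\ref{lem:quant} with $\delta$ equal to a small constant times $\gamma/\sqrt\ell$. This gives \eqref{eq:goal} with
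\[
|Y|\lesssim\gamma^{-n}\,m\Big(1+\log\frac\kappa m\Big)^{1+n/2}\lesssim\gamma^{-n}\kappa ,
\]
because $(1+\log y)^{1+n/2}\lesssim y$ for $y\ge1$.

(b) A grid shows that, for every $k\ge1$, the cube contains $k+1$ points at mutual distances at least $c_0k^{-1/n}$, where $c_0=c_0(n)>0$. Choose $c_1\in(0,\frac12]$ with $c_1^{1+1/n}\le c_0/4$. Set $\kappa_0=1/c_1$ and $k=\lfloor c_1\kappa\rfloor$. Then $1\le k\le\lambda d/2$ and $k\ge c_1\kappa/2$, and the mutual distances are at least $4k/\Lambda$. Let $\mu$ be uniform on these $k+1$ points. By Kirszbraun's theorem, any map from them to a Euclidean space extends to $\X$ with the same Lipschitz constant.

The function equal to $4k/\Lambda$ on $\lfloor(k+1)/2\rfloor$ of the points and to $0$ on the others is $1$-Lipschitz. Its variance is at least $\frac29(4k/\Lambda)^2$, so $\Lambda^2v_\mu\ge1$.

Here $\dim\Hs=k$. With $T=\tr M=\sum_js_j$, we have $\sum_js_j^2\ge T^2/d$ and $\tr M^2\ge T^2/k$. The second inequality is the argument behind the Welch bound \cite{welch}. By \eqref{eq:gainM},
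\begin{equation}\label{eq:welch}
\Gamma(f)\le2T-\Big(\frac{1-\lambda}d+\frac\lambda k\Big)T^2\le ds,\qquad s:=\frac1{1-\lambda+\lambda d/k}\le\frac k{\lambda d}\le\frac12 .
\end{equation}
Equality $\Gamma(f)=ds$ holds exactly when all $s_j$ equal $s$ and $M=(ds/k)I$.

We check that equality can be attained. Since $d\ge k$, there are unit vectors $u_1,\dots,u_d\in\Hs$ with $\sum_ju_j\otimes u_j=(d/k)I$, that is, a unit-norm tight frame \cite{benedetto}. Let $f_j=\sqrt v\,u_j$, where $v=\sigma^2s^2/(1-s^2)$. For distinct support points $x,x'$, the functional $u\mapsto u(x)-u(x')$ on $\Hs$ has squared norm $2(k+1)$. Thus
\[
|f(x)-f(x')|^2=2(k+1)\frac{vd}k\le4vd\le\frac{16}3\,\frac{L^2k^2}{\Lambda^2}\le L^2|x-x'|^2 .
\]
So $f$ extends to an encoder with gain $ds$. Every global minimizer therefore gives equality in \eqref{eq:welch}. Its covariance is $\Sigma=vR$, and $R$ has the same nonzero eigenvalues as $M/s=(d/k)I$. Hence $\deff(\Sigma;\epsilon)=\lceil(1-\epsilon)k\rceil$, which proves (b) with $c=c_1/2$.

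For the last statement, both $\kappa\le\lambda d$ and $\Lambda^2v_\mu\ge1$ hold for all large $d$. Apply (a) with $\alpha=1$.
\end{proof}

For fixed $\lambda$ and $\epsilon$, and under the hypotheses of (a), keeping the efficiency bounded away from zero requires $L/\sigma$ to be at least of order $d^{1/2+1/n}$. By (b), this order suffices for some data. Since (a) holds for every fixed $\alpha>0$, the collapse is not a feature of exact optimization.

\section{Discussion and Conclusion}

In the model of \cite{zhang}, an optimal Barlow Twins encoder does not fill its representation space. The best possible order of its efficiency is $\kappa/d$, and on a manifold the Fisher efficiency has this order with an explicit constant. Extra width is spent on repeating features. This gives a source of redundancy in the objective itself, separate from the optimization bias studied in \cite{agrawal}.

The collapse persists under two other formulas in \cite{zhang}. First, the leading term of its Proposition~9 replaces each eigenvalue $\nu_i$ of $\Sigma$ by a multiple of $\nu_i/(\nu_i+\sigma_0^2L^2)$. Under Assumption~\ref{as:dim} we have $\nu_i\le L^2$, so the denominators differ by a factor of at most $1+\sigma_0^{-2}$. Theorem~\ref{thm:main}(a) therefore holds for this spectrum, with $\epsilon/(1+\sigma_0^{-2})$ in place of $\epsilon$ on the right side.

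Second, its Lemma~8 replaces standardization by whitening, which gives $C=\Sigma(\Sigma+\sigma^2I)^{-1}$. The collapse is then stronger. An encoder with one nonzero coordinate has gain at least $g_0=L^2v_\mu/(L^2v_\mu+\sigma^2)$, while every encoder has gain at most $2\tr C\le2\tr\Sigma/\sigma^2$. Minimizers thus have $\tr\Sigma\ge\sigma^2g_0/2$ at every width. Applying \eqref{eq:tail} to a fixed, sufficiently fine net of $\X$ gives $\deff(\Sigma;\epsilon)=O(1)$, so $\eta=O(1/d)$.

\subsection{Limitations and Future Work}

Our results concern the population loss, with noise added to the embedding and a fixed Lipschitz budget. In the regime of Theorem~\ref{thm:manifold}, noise dominates most coordinates and the optimal loss is $d-o(d)$. Practical systems augment the input and do not fix $L$, so our theorems show the limits of this model and do not predict the ranks of trained networks. The constant in Theorem~\ref{thm:main}(a) also grows quickly with $n$.

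Two questions remain open. The extremal distribution in Theorem~\ref{thm:main}(b) depends on the parameters. For a fixed manifold we have exact asymptotics for $F$ and $R$, but only an upper bound for $\Sigma$. We also do not know the limiting spectrum in the critical regime $L/\sigma\asymp d^{1/2+1/n}$, which lies between Theorem~\ref{thm:manifold} and Proposition~\ref{prop:zero}.

\end{document}
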